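\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\temp}{\varrho}
\newcommand{\tmax}{\bar\varrho}
\newcommand{\Eb}{E^\bullet}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Ex}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\clC}{\mathcal C}
\newcommand{\clF}{\mathcal F}
\newcommand{\LGC}{\mathsf{LG}^{\mathsf{CY}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\title{The PAC Complexity of Langevin Optimization in High Dimension:\\
Exploration, Exploitation, and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontoyiannis and Meyn asked how an optimizer should divide its effort between Langevin exploration and gradient exploitation, and analyzed schemes that explore once and then descend. This paper takes up the optimal form of their question: \textit{What is the least work that any such division can achieve?}

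We determine the answer, as a power of the dimension $d$, for sums of $d$ weakly interacting multimodal components. Double wells and the Rastrigin objective are examples. A method may set a bounded temperature by arbitrary feedback, and may restart from any state it has visited. The optimal work is $d^\alpha$, where $\alpha<1$ is given by a one-dimensional variational problem. It is attained by repeatedly heating, quenching and keeping the better state, with no tuning to the objective.

We also determine the price of selecting less often. With $R\le d^\alpha$ rounds the optimal work is $(d/R)^{\alpha/(1-\alpha)}$. For the Rastrigin objective, fixed-temperature exploration followed by descent needs work at least $d^{19.35}$, while the optimal exponent lies between $0.937$ and $0.951$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Noise lets a trajectory leave a poor local minimum, and gradient flow finishes the job once a good basin is found. Kontoyiannis and Meyn \cite{KM} judge a combination of the two by the work needed for its output $\widehat X$ to meet the $(\eps,\delta)$-PAC requirement
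\begin{equation}
\Prob\{\Gamma(\widehat X)-\Gamma^\star>\eps\}\le\delta ,
\label{e:PAC}
\end{equation}
where $\Gamma^\star$ is the minimum of the objective $\Gamma\colon\R^d\to\R$.

Their analysis, which is for fixed $d$, favors one exploration phase followed by one descent. Dimension remains the main difficulty. For the Rastrigin objective they show that the energy barrier and the spectral gap do not depend on $d$. Yet their measured work grows from under a second at $d=2$ to hours at $d=10$. How much of this growth could a better use of temperature and restart remove? An answer requires a lower bound for every such strategy, and a method that attains it. We give both.

\subsection{Assumptions}

All methods considered here move by the diffusion
\begin{equation}
dX_t=-\nabla\Gamma(X_t)\,dt+\sqrt{2\temp_t}\,dB_t,\qquad 0\le\temp_t\le\tmax ,
\label{e:L}
\end{equation}
where $\tmax>0$ is an arbitrary constant. Temperature zero is gradient flow. The objectives are built from a scalar function $g$.

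\begin{assumption}[The component]\label{a:g}
The function $g$ is $C^2$, with $|g''|\le\ell$ and $\liminf_{|z|\to\infty}g'(z)/z>0$. Its critical points are non-degenerate. Its unique global minimizer is $0$, with $g(0)=0$, and it has a local minimum to the right of $0$.
\end{assumption}

Let $s$ be the first positive local maximum and $m$ the next local minimum. The \textit{barrier} and the \textit{margin} are $\Eb=g(s)-g(m)$ and $\eta=g(m)$.

The class $\clF_d(\gamma)$ consists of the $C^2$ objectives that, in some orthonormal coordinates, have the form
\[
\Gamma(x)=\sum_{i=1}^d g(x_i)+\Phi(x),\qquad
\sup_{x,i}|\partial_i\Phi(x)|\le\gamma,\quad \sup_x\|\nabla^2\Phi(x)\|\le\gamma .
\]
The interaction $\Phi$ may couple all coordinates, and $\gamma$ will not depend on $d$.

\head{The exponent.}
A \textit{profile} is a non-zero step function $\theta\ge0$ on $[0,\infty)$ with bounded support and finitely many jumps, all at rational times. Consider the controlled flow and its Freidlin--Wentzell cost \cite{FW},
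\begin{equation}
\dot y=-g'(y)+v,\qquad J_\theta(v)=\int\frac{v_t^2}{4\theta_t}\,dt\qquad(0/0=0).
\label{e:ODE}
\end{equation}
Let $I_\theta(z,z')$ be the infimum of $J_\theta(v)$ over controls that take $y_0=z$ to $z'$ in finite time. It is non-increasing in $\theta$, and $I_{c\theta}=I_\theta/c$. Define
\begin{equation}
a(\theta)=I_\theta(m,s),\quad b(\theta)=I_\theta(0,s),\qquad
\alpha=\inf_\theta\frac{a(\theta)}{b(\theta)},\qquad \kappa=\frac{\alpha}{1-\alpha}.
\label{e:alpha}
\end{equation}
Thus $\alpha$ compares the cost of leaving the wrong well with the cost of leaving the right one, under the most selective way of heating. Proposition~\ref{t:alpha} shows that $0<\alpha<1$.

The upper bounds require that the barrier at $s$ be the least favorable one.

\begin{assumption}[Funnel]\label{a:funnel}
Let $s'$ be any local maximum of $g$, and let $p,p'$ be the adjacent minima, with $p$ nearer to $0$. Then $g(p)<g(p')$, and for every profile $\theta$,
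\[
I_\theta(p',s')\le a(\theta),\qquad I_\theta(p,s')\ge b(\theta).
\]
\end{assumption}

This is automatic when $g$ has two wells. It is verified for the Rastrigin objective in the Appendix.

\subsection{Complexity}

A \textit{Langevin--gradient method} runs any number of trajectories of \eqref{e:L}. Each starts at a random point or at a previously visited state, and all temperatures may be set by feedback. Its \textit{work} is the total simulated time plus the number of trajectories. It has \textit{$R$ rounds} if its trajectories follow preset schedules and are launched in $R$ batches. Section~\ref{s:class} gives the precise definitions.

For a given $\Gamma$, let $\clC(\eps,\delta)$ be the infimum of the work over methods satisfying \eqref{e:PAC}. Let $\clC_R(\eps,\delta)$ be the infimum over those with at most $R$ rounds.

\begin{theorem}[Optimal work]\label{t:main}
Suppose that Assumptions~\ref{a:g} and \ref{a:funnel} hold, and fix $\delta\in(0,1)$ and $\zeta>0$. There are $\gamma>0$ and $d_0$ such that for all $d\ge d_0$, $\Gamma\in\clF_d(\gamma)$, $\eps\in[1/d,d]$ and $R\ge1$,
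\[
\clC(\eps,\delta)\approx\Big(\frac{d}{\max\{\eps,d^\alpha\}}\Big)^{\kappa},
\qquad
\clC_R(\eps,\delta)\approx\Big(\frac{d}{\max\{\eps,\min(R,d^\alpha)\}}\Big)^{\kappa}.
\]
Here $\approx$ means that the ratio of the two sides lies in $[d^{-\zeta},d^\zeta]$. In particular, $\clC(\eps,\delta)\approx d^\alpha$ whenever $\eps\le d^\alpha$.
\end{theorem}

When $\Phi=0$ the exponents are exact, since $\zeta$ is arbitrary.

The mechanism is as follows. A burst of heat that traps a correct coordinate with probability $q$ frees a trapped one with probability at most about $q^\alpha$. As a result, any preset schedule of length $T$ leaves about $dT^{-1/\kappa}$ coordinates trapped, or more. Feedback and selection can be described by about $T$ bits, so they repair about $T$ coordinates. The two counts balance at $T=d^\alpha$.

\subsection{Contributions}

\head{A lower bound for all temperature controls.}
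Proposition~\ref{t:lower} applies to each objective in the class, even if the method knows the objective. The temperature may oscillate arbitrarily fast and may depend on the full history of every trajectory.

\head{An optimal allocation.}
Theorem~\ref{t:cycle} shows that one method, which uses no information about $g$ or the coordinates, attains the exponent $\alpha$. Its work is sublinear in $d$ however large $\Eb/\eta$ is.

\head{The price of separating exploration from exploitation.}
Limiting a method to a bounded number of rounds raises the exponent from $\alpha$ to $\alpha/(1-\alpha)$. A single preset schedule is optimal down to excess cost $d^\alpha$, and feedback helps only below that level.

\head{The relevant feature of the landscape.}
The barrier and the margin do not determine the complexity. With both held fixed, $\alpha$ can be arbitrarily small, and pulsed heating then beats every fixed temperature by a power of $d$.

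\subsection{Related work}

The PAC formulation, and the best-state scheme used for comparison, are from \cite{KM}. The closest high-dimensional result known to us is that of Ozgul et al.\ \cite{Oz}. They prove that annealing optimizes a class of block-separable objectives with $\mathrm{poly}(d/\eps)$ gradient evaluations, and they leave weak coupling as an open question. They allow more general components than we do, and they treat discretization. Their lower bound, like the estimates in \cite{Shen}, concerns a small fixed noise level. We know of no earlier determination of the optimal exponent over adaptive methods.

Feedback temperature control is studied by Gao, Xu and Zhou \cite{GXZ}, and exchange between Langevin and gradient trajectories by Dong and Tong \cite{DT}. Alternating heat with descent is an old idea. It appears as thermal cycling \cite{Mob}, basin hopping \cite{WD} and intermittent diffusion \cite{CYZ}. Our method is a form of thermal cycling, and what is new is its optimality. Herman et al.\ \cite{Her} study basin hopping numerically on objectives of the present kind, and \cite{LMV} gives convergence guarantees for a proximal variant.

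The power law $T^{-\eta/\Eb}$ for a slowly cooled two-level system goes back to Huse and Fisher \cite{HF}. Catoni \cite{Cat} found the optimal annealing exponent for finite Metropolis chains. A diffusion differs because rapid temperature changes alter its crossing costs, as in thermal ratchets \cite{Rei}. This is why \eqref{e:alpha} involves all profiles. Bounding the benefit of feedback by the information it carries is familiar in control \cite{TL} and in evolutionary computation \cite{TG}. The upper bound uses multiplicative drift \cite{DJW}.

\section{Langevin--gradient methods}

\subsection{Exploration and exploitation}\label{s:class}

Fix a distribution $\nu$ on $\R$ with finite second moment and $\nu([m,\infty))>0$. The \textit{fresh draws} $z^1,z^2,\dots$ are independent, with law $\nu^{\otimes d}$ in the coordinates above. For the standard Gaussian this law does not depend on the coordinates.

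\head{General methods.}
Fix a filtration for which $B^1,B^2,\dots$ are independent Brownian motions in $\R^d$ and the fresh draws are known at time zero. \textit{Launch} $j$ begins and ends at stopping times. It starts at $z^j$ or at any state already visited, and follows \eqref{e:L} driven by $B^j$, with a progressively measurable temperature. Launches may overlap in time. The output is any visited state. The work is the least deterministic bound on the number of launches plus the sum of their durations.

This class includes annealing, restart, state-dependent temperatures, parallel tempering, and population methods that clone and discard Langevin trajectories.

\head{Methods with $R$ rounds.}
The launches form $R$ successive groups. Each launch starts at a fresh draw or at a state visited in an earlier group. It follows a deterministic schedule, chosen at its start from a list of at most $d^{\log d}$ schedules fixed in advance.

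\head{Fixed-temperature schemes.}
Independent trajectories are run from fresh draws at one preset temperature, which may depend on $d$. Gradient flow is then run from any of the visited states. The parallel, first-entry and best-state schemes of \cite{KM} are of this type. They have at most two rounds.

\subsection{A menu of pulses}

Put $\tau=(\log d)^2$ and $L=1+\log(1/\delta)$. To \textit{quench} is to run gradient flow for time $\tau$. Fix an enumeration of the pairs $(\theta,u)$, where $\theta$ is a profile with rational values and $u>0$ is rational.

\begin{quote}
\textbf{Cycled Langevin--gradient} ($\LGC_\zeta$). Take as incumbent the first of $\lceil L\rceil$ fresh draws with norm at most $d$. In each \textit{cycle}, choose the $k$th pair $(\theta,u)$ with probability $2^{-k}$, and run the following from the incumbent.

\textit{Heat.} Quench. Run at temperature $\theta_t/\log d$ on $[0,n]$, where $n$ is the least integer bounding the support of $\theta$. Quench again.

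\textit{Settle.} Repeat $\lceil d^\zeta\rceil$ times: run at temperature $u/\log d$ for unit time, then quench. Finish with one more quench.

\textit{Select.} The final state replaces the incumbent if its objective value is lower.

After the last cycle, run gradient flow from the incumbent.
\end{quote}
A cycle is skipped if $n>\tau$ or if a temperature would exceed $\tmax$. The method fails if no initial draw is accepted. For large $d$, a cycle has work at most $d^{2\zeta}$.

\begin{theorem}[Cycling is optimal]\label{t:cycle}
Suppose that Assumptions~\ref{a:g} and \ref{a:funnel} hold, and fix $\zeta\in(0,1)$. There are $\gamma>0$, $C$ and $d_0$ such that the following holds for $d\ge d_0$, $\Gamma\in\clF_d(\gamma)$ and $\eps,\delta\in(0,1)$. With at least $d^{\alpha+\zeta}L$ cycles, and a final flow of duration at least $\tau+C\log(1/\eps)$, the method $\LGC_\zeta$ satisfies \eqref{e:PAC}. The work required is at most
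\[
d^{\alpha+4\zeta}L+C\log(1/\eps).
\]
\end{theorem}

\subsection{Complexity comparisons}

The table gives the work for $\eps\in[1/d,1]$ and fixed $\delta$, up to factors $d^{\pm\zeta}$.
\[
\begin{array}{l|l|l}
\text{Method}&\text{Work}&\text{Exponent for Rastrigin}\\ \hline
\text{Fixed temperature}&\text{at least }d^{\Eb/\eta}&\text{at least }19.35\\
\text{Best with boundedly many rounds}&d^{\kappa}&\text{in }[15.08,\,19.36]\\
\text{Best with }R\le d^\alpha\text{ rounds}&(d/R)^\kappa&\\
\text{Best of all methods, and }\LGC&d^\alpha&\text{in }[0.937,\,0.951]
\end{array}
\]
Theorem~\ref{t:cycle} and the next two propositions are proved in Section~\ref{s:low}.

\begin{proposition}[Lower bound]\label{t:lower}
Suppose that Assumption~\ref{a:g} holds. Fix $\zeta>0$ and an integer $K\ge1$. There is $\gamma>0$ such that the following holds uniformly over $\Gamma\in\clF_d(\gamma)$, integers $T\le d^K$, and methods with work at most $T$. Put $N=d^{1-\zeta}T^{-1/\kappa}$. If $T\le N$, or if the method has $R\le N$ rounds, then
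\[
\Prob\{\Gamma(\widehat X)-\Gamma^\star\ge N\}\to1,\qquad d\to\infty .
\]
For fixed-temperature schemes, $\kappa$ may be replaced by $\Eb/\eta$.
\end{proposition}

\begin{proposition}[Limited rounds]\label{t:rounds}
The upper bound on $\clC_R$ in Theorem~\ref{t:main} holds.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The upper bounds follow from Proposition~\ref{t:rounds} and $\clC\le\clC_d$.

For either lower bound, let $M$ be the maximum in the denominator. Consider a method with work at most $d^{-\zeta}(d/M)^\kappa$. Work is at least $1$, so rounding it up gives $T\le2d^{-\zeta}(d/M)^\kappa$. Apply Proposition~\ref{t:lower} with $\zeta/(2\kappa)$ in place of $\zeta$. For large $d$ this gives $N>M\ge\eps$. If $M\ge d^\alpha$, then $T\le d^\alpha\le N$. Otherwise the method has $R\le M\le N$ rounds. In both cases \eqref{e:PAC} fails.
\end{proof}

The proof of the following is in the Appendix.

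\begin{proposition}[Value of the exponent]\label{t:alpha}
Under Assumption~\ref{a:g}:

\head{(i)} $\displaystyle 0<\alpha\le\min\Big\{\frac{\Eb}{\Eb+\eta},\ \Big(\frac{m-s}{s}\Big)^2\Big\}$. In particular $\kappa\le\Eb/\eta$.

\head{(ii)} Suppose that the two slopes of the barrier have the same shape: $g'(m-cz)=-cg'(z)$ on $[0,s]$, with $c=(m-s)/s$. Then $\alpha=\Eb/(\Eb+\eta)$ and $\kappa=\Eb/\eta$.

\head{(iii)} The Rastrigin component $g(z)=10+z^2-10\cos(2\pi z)$ satisfies both assumptions, and $0.9378\le\alpha\le0.9509$.
\end{proposition}

\section{Low Temperature Analysis}\label{s:low}

Constants $c,C>0$ may change from line to line. They may depend on $g,\nu,\tmax$ and on parameters already fixed, but never on $d$, $T$, $\Phi$ or the schedule under study. Let $\Delta$ be the least distance between critical points of $g$. Throughout, $\lambda>1$ is close to $1$ and $0<r<\Delta/10$.

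\subsection{General theory}

\head{Crossing costs.}
Write $\sigma(\theta)=\sup_t\int_t^{t+1}\theta$.

\begin{lemma}\label{t:cost}
Let $p$ be a local minimum of $g$ and $s'$ an adjacent maximum.

\head{(i)} There are $c,C_1>0$ with $c/\sigma(\theta)\le I_\theta(p,s')\le C_1/\sigma(\theta)$ for every profile.

\head{(ii)} If $\theta\le\temp$, then $I_\theta(p,s')\ge[g(s')-g(p)]/\temp$. For $\theta=1_{[0,n]}$ we have $I_\theta(p,s')\to g(s')-g(p)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By reflection take $p<s'$.

(i) On a unit interval attaining $\sigma$, use $v=k\theta/\sigma$ with $k=s'-p+\max_{[p,s']}g'$. This reaches $s'$ and costs $k^2/(4\sigma)$.

Conversely, let $t$ be the first time a controlled path reaches the midpoint of $[p,s']$, with $y=p$ at negative times. The free flow from $y_{t-1}$ ends at least $c$ below the midpoint after unit time. Gronwall's inequality and Cauchy--Schwarz give $c\le e^\ell\int_{t-1}^t|v|\le e^\ell(4\sigma J_\theta(v))^{1/2}$.

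(ii) The lower bound follows from $\frac{d}{dt}g(y)\le v^2/4$. For the limit, cross $[p,p+r]$ and $[s'-r,s']$ at unit speed, at cost $O(r)$. In between use $v=2g'(y)$, at cost at most $g(s')-g(p)$. Then let $r\downarrow0$.
\end{proof}

The next lemma shows that a slightly larger control turns a near crossing into a crossing with room to spare. It is essential that $r$ does not depend on the control or its duration.

\begin{lemma}\label{t:margin}
Let $p<s'$ be a local minimum and an adjacent maximum. Given $\lambda>1$, the following holds for all small $r$. Suppose that a solution of \eqref{e:ODE} has $y_{t_0}\le p+3r$ and $y_{t_1}\ge s'-3r$, with $t_0<t_1$. Then every solution $z$ with control $\lambda v_+$ and $z_{t_0}\ge p-3r$ satisfies $z_t\ge s'+3r$ for $t\ge t_1$. The reflected statement holds when $s'<p$.
\end{lemma}

\begin{proof}
Let $\phi(y)=\sinh(k[y-(p+s')/2])$. For large $k$ we have $\phi g''<\phi'g'$ on $[p,s']$. Indeed, near the endpoints $\phi g''<0\le\phi'g'$. Elsewhere $g'$ is bounded below by a positive constant, and $|\phi|\le\phi'/k$.

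Hence, for small $\epsilon>0$, the map $\psi(y)=y+\epsilon\phi(y)$ satisfies
\[
0<\psi'\le\lambda,\qquad g'(\psi(y))\le\psi'(y)g'(y)\qquad\text{on }[p,s'].
\]
Since $\psi(p)<p$ and $\psi(s')>s'$, for small $r$ we have $\psi(p+3r)\le p-3r$ and $\psi(s'-3r)\ge s'+3r$.

Take a subinterval of $[t_0,t_1]$ on which $y$ crosses $[p+3r,s'-3r]$ without leaving it. There,
\[
\tfrac{d}{dt}\psi(y)\le-g'(\psi(y))+\lambda v_+ .
\]
The half-lines $[p-3r,\infty)$ and $[s'+3r,\infty)$ are invariant under non-negative controls. So $z\ge\psi(y)$ at the start of the subinterval, and by comparison also at its end. After that $z$ stays in $[s'+3r,\infty)$.
\end{proof}

\head{Gaussian estimates.}
Part (ii) below uses the polygonal approximation from the usual proof of Schilder's theorem, with constants that are uniform in the profile.

\begin{lemma}\label{t:gauss}
Fix an integer $n$, $\xi>0$ and $\lambda>1$. Let $\theta\le\tmax$ be a profile supported in $[0,n]$, and let $w_t=\int_0^t\sqrt{2\theta}\,dB$ be scalar. Say that $w$ \textit{follows} $v$ if $|w_t-\int_0^tv|\le\xi$ on $[0,n]$.

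\head{(i)} For every control, $\Prob\{w\text{ follows }v\}\ge c\,e^{-J_\theta(v)}$.

\head{(ii)} If $0<b_0\le b(\theta)$, there is an event determined by $w$, of probability at most $Ce^{-b_0/\lambda}$, outside which $w$ follows some control of cost less than $b_0$.
\end{lemma}

\begin{proof}
Write $w_t=W(A_t)$, with $W$ a standard Brownian motion and $A_t=2\int_0^t\theta$.

(i) The Cameron--Martin formula and the symmetry $w\mapsto-w$ give the lower bound $e^{-J_\theta(v)}\Prob\{w\text{ follows }0\}$. The last probability is bounded below because $A_n\le2\tmax n$.

(ii) Let $\overline W$ interpolate $W$ linearly on $k$ equal subintervals of $[0,A_n]$, and put $v=\frac d{dt}\overline W(A_t)$. Lemma~\ref{t:cost} gives $A_n\le2nC_1/b_0$. Take $k=\lceil nC_1/\xi^2\rceil$. The tail bound for the Brownian bridge gives
\[
\Prob\{\sup|W-\overline W|>\xi\}\le2k\,e^{-2\xi^2k/A_n}\le2k\,e^{-b_0}.
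\]
Also $2J_\theta(v)$ has the $\chi^2_k$ law, so $\Prob\{J_\theta(v)\ge b_0\}\le(1-1/\lambda)^{-k/2}e^{-b_0/\lambda}$.
\end{proof}

\head{Approximate solutions.}
A continuous scalar path $x$ is a \textit{$\xi$-solution driven by $w$} if
\[
\Big|x_t-x_{t'}+\int_{t'}^tg'(x)-(w_t-w_{t'})\Big|\le\xi,\qquad 0\le t-t'\le1 .
\]
For $\Gamma\in\clF_d(\gamma)$, each coordinate of \eqref{e:L} is a $\gamma$-solution driven by its own noise. Suppose that $y$ solves \eqref{e:ODE} with $y_{t_0}=x_{t_0}$, and that $|w_t-w_{t_0}-\int_{t_0}^tv|\le\omega$ on $[t_0,t_0+n]$ for an integer $n$. Gronwall's inequality gives
\begin{equation}
|x_t-y_t|\le(n\xi+\omega)e^{\ell n}\quad\text{on }[t_0,t_0+n].
\label{e:G}
\end{equation}

\subsection{Deterministic schedules}

\begin{proposition}[Trapping]\label{t:trap}
Under Assumption~\ref{a:g}, for each $\zeta>0$ there are $\xi,c>0$ and an integer $n'$ with the following property. Let $T\ge1$ be an integer, and let $\theta\le\tmax$ be zero or a profile supported in $[0,T]$. Let $w=\int\sqrt{2\theta}\,dB$, and let $x_0\sim\nu$ be independent of $w$. There is an event determined by $(x_0,w)$, of probability at least
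\[
c\,T^{-1/\kappa-\zeta},
\]
on which every $\xi$-solution from $x_0$ driven by $w$ has $x_{T+n'}>s$. If $\theta=\temp1_{[0,t]}$, then $\kappa$ may be replaced by $\Eb/\eta$.
\end{proposition}

\begin{proof}
Fix $\lambda>1$, and take $r$ from Lemma~\ref{t:margin} for the pairs $(0,s)$ and $(m,s)$. Let $c_r=\min_{[s+r,m-r]}|g'|$, and fix an integer $n\ge16C_1/c_r^2$.

We have $zg'(z)\ge cz^2-C$. By \eqref{e:G}, every $\xi$-solution with $\xi\le1$ therefore satisfies
\[
|x_{j+1}|\le e^{-c}|x_j|+C+e^\ell\sup_{t\le1}|w_{j+t}-w_j| .
\]
Iteration gives $|x_j|\le Z_j$, where $Z_j$ is determined by $x_0$ and $w|_{[0,j]}$, and $\Ex Z_j\le C_2$ for all $j$.

Choose an integer $n_0$ so that in time $n_0$ the free flow maps $[-2C_2,\infty)$ into $[-r,\infty)$, and maps $[s+3r,\infty)$ into $[m-r/2,\infty)$. Put $n'=n+1+n_0$. Finally choose $\xi\le\min(1,c_r/6)$ with $(n'+2)\xi e^{\ell n'}\le r/2$.

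For integers $j\ge0$, let $\theta^j$ be the restriction of $\theta$ to the window $[j,j+n+1]$, and let $b_j=b(\theta^j)$. If $\theta^j=0$, the events $D_j$ and $Q_j$ below are taken to be empty. This is the case for all $j\ge T$.

\head{Step 1: leaving the trap.}
Let $D_j$ be the event of Lemma~\ref{t:gauss}(ii) for this window, with $b_0=\alpha b_j/\lambda^2$. Then
\begin{equation}
b_0\le\min\{a(\theta^j)/\lambda^2,\ b_j\},
\label{e:b0}
\end{equation}
and $\Prob(D_j)\le Ce^{-\alpha b_j/\lambda^3}$.

Suppose that $D_j$ does not occur, and let $v$ be the control supplied by the lemma. Let $x_{t_0}=m-r$ with $t_0\in[j,j+1]$. We claim that during $[t_0,t_0+n]$ the path can neither reach $s+r$, nor remain in $[s+r,m-r]$ throughout.

If it reaches $s+r$, then by \eqref{e:G} the controlled path from $m-r$ reaches $s+2r$. Lemma~\ref{t:margin} then gives $a(\theta^j)\le\lambda^2J_{\theta^j}(v)<\lambda^2b_0$, contrary to \eqref{e:b0}.

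If it remains in the interval, then, integrating over $[t_0,t_0+n]$,
\[
0\ge x_{t_0+n}-x_{t_0}\ge c_rn-\int|v|-(n+2)\xi .
\]
So $\int|v|\ge c_rn/2$. By Cauchy--Schwarz, $J_{\theta^j}(v)\ge c_r^2n/(16\sigma(\theta^j))\ge b_j$, again contrary to \eqref{e:b0}. When $\theta^j=0$, both cases are excluded directly by taking $v=0$.

It follows that
\begin{equation}
x_j\ge m-r\ \text{ and no }D_i\text{ occurs for }i\ge j
\quad\Longrightarrow\quad x_t>s+r\ \text{ for all }t\ge j .
\label{e:stay}
\end{equation}
Otherwise, apply the claim at the last visit to $m-r$ before the first visit to $s+r$ after time $j$.

\head{Step 2: entering the trap.}
Choose $v$ that takes $0$ to $s$ with $J_{\theta^j}(v)\le\lambda b_j$. It does so within the window, because $s$ is an equilibrium. Let $Q_j$ be the event that the increments of $w$ follow $\lambda v_+$ on $[j,j+n']$. By Lemma~\ref{t:gauss}(i),
\[
q_j:=\Prob(Q_j)\ge ce^{-\lambda^3b_j}.
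\]
By Lemma~\ref{t:margin} and \eqref{e:G}, on $Q_j$ the bound $x_j\ge-3r$ implies $x_{j+n'}\ge m-r$.

There is also an event $P_j$, determined by time $j$ and of probability at least $c$, that forces $x_j\ge-3r$. For $j\ge n_0$, require that $Z_{j-n_0}\le2C_2$ and that the increments of $w$ follow $0$ on $[j-n_0,j]$. For $j<n_0$, require that $x_0\ge m$ and that $w$ follow $0$ on $[0,j]$.

With $\beta=\alpha/\lambda^6$, the two steps give
\begin{equation}
h_j:=\Prob(D_j)+q_j\le Cq_j^{\beta}.
\label{e:haz}
\end{equation}

\head{Step 3: the last entry.}
If $\sum_jh_j\le1/2$, take the event that $x_0\ge m$ and no $D_j$ occurs. It has probability at least $c$, and \eqref{e:stay} applies.

Otherwise let $j_0$ be the largest index with $\sum_{j\ge j_0}h_j>1/2$. For $j_0\le j<T$ define
\[
F_j=P_j\cap Q_j\cap\bigcap_{i\ge j+n'}(D_i\cup Q_i)^c .
\]
The three parts are independent, so $\Prob(F_j)\ge cq_j/2$. Step~2 and \eqref{e:stay} give $x_{T+n'}>s$ on $F_j$. No outcome lies in more than $n'$ of these events. By H\"older's inequality and \eqref{e:haz},
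\[
\Prob\Big(\bigcup_jF_j\Big)\ge c\sum_{j\ge j_0}q_j
\ge c\,T^{1-1/\beta}\Big(\sum_{j\ge j_0}q_j^\beta\Big)^{1/\beta}\ge c\,T^{1-1/\beta}.
\]
Since $1/\beta-1\to1/\kappa$ as $\lambda\downarrow1$, this proves the first assertion.

\head{Step 4: fixed temperature.}
Let $\theta=\temp1_{[0,t]}$. By Lemma~\ref{t:cost}(ii), the choice $b_0=\Eb/(\lambda^2\temp)$ satisfies \eqref{e:b0}. We may also take $n$ large enough that $b_j\le\lambda(\Eb+\eta)/\temp$ for every window contained in $[0,t]$. For these windows \eqref{e:haz} holds with $\beta=\lambda^{-7}\Eb/(\Eb+\eta)$.

At most $n+1$ other windows are non-zero. If $\temp$ is below a small constant $\temp_0$, their events $D_j$ have total probability at most $1/4$. Set $Q_j=\emptyset$ for them. Step~3 then applies, because the full windows contribute at least $1/4$ to $\sum_{j\ge j_0}h_j$.

If $\temp\ge\temp_0$, we exhibit an event of probability at least $c$. For $t\ge1$ take $P_j\cap Q_j$ with $j=\lfloor t\rfloor-1$. Here $b_j\le C_1/\temp_0$, and there is no noise after time $j+n'$. For $t<1$ take the event that $x_0\ge m$ and $w$ follows $0$. In both cases \eqref{e:stay} applies.
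\end{proof}

\subsection{Feedback and selection}

We show that every state a method can reach has a short description, and that for each description Proposition~\ref{t:trap} applies independently to the $d$ coordinates.

\begin{proof}[Proof of Proposition~\ref{t:lower}]
Take $\xi$ and $n'$ from Proposition~\ref{t:trap}, with $\zeta/(2K)$ in place of $\zeta$, and let $\gamma\le\xi/2$. Put $h=\lceil\log d\rceil^{-2}$ and $h_0=d^{-6K}$.

\head{Time change.}
Knight's theorem \cite[Ch.~V, \S1]{RY} states that pairwise orthogonal continuous martingales starting at zero can be written, on an enlarged space, as independent Brownian motions evaluated at their quadratic variations. Apply it, conditionally on the fresh draws, to all noise coordinates of all launches. The noise of launch $j$ is then $W^j$ evaluated at that launch's \textit{clock} $2\int\temp$. Here $W^1,\dots,W^T$ are independent Brownian motions in $\R^d$, independent of the fresh draws.

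With probability tending to one, each coordinate of each $W^j$ varies by at most $h_0^{1/3}$ on every subinterval of $[0,2\tmax T]$ of length $h_0$. Call this event $\Omega_0$.

\head{Descriptions.}
Trace the output back to a fresh draw. This gives a path $X$ made of initial segments of distinct launches $j_1,\dots,j_k$, starting at $z^{j_1}$. We have $k\le T$, and $k\le R$ if there are $R$ rounds. Continue $X$ by gradient flow after the output, so that $\Gamma(X_{T+n'})\le\Gamma(\widehat X)$. Let $w_t$ and $A_t$ be the accumulated noise and clock along $X$.

Round the clock length of segment $l$ down to a multiple $a_l$ of $h_0$. Let $\widetilde W$ be the concatenation of the paths $W^{j_l}|_{[0,a_l]}$, with the last one continued indefinitely. On $\Omega_0$, for every $t$ there is $A'_t$ with
\begin{equation}
|A'_t-A_t|\le Th_0,\qquad \|w_t-\widetilde W(A'_t)\|_\infty\le Th_0^{1/3}\le1/d .
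\label{e:round}
\end{equation}

Next round $A_{ih}$ down to a multiple of $2\tmax h$ for each integer $i$, and interpolate linearly. The result $\widehat A$ is the clock of a schedule that equals $0$ or $\tmax$ on each interval $[ih,(i+1)h)$ and vanishes after $T$. It satisfies $|\widehat A-A|\le4\tmax h$. So, for large $d$,
\begin{equation}
\sup_t|\widehat A_t-A'_t|\le5\tmax h .
\label{e:clock}
\end{equation}
The \textit{description} of $X$ is the list $(j_l,a_l)_{l\le k}$ together with $\widehat A$. There are $2^{T/h}$ choices of $\widehat A$, and hence at most $\exp(CT\log^2d)$ descriptions.

For a method with $R$ rounds we construct $\widehat A$ differently. Record the list entry used in each segment, and the segment's duration rounded down to a multiple of $h_0$. These determine a schedule whose clock is within $CTh_0$ of $A$, and we round that clock as above. Then \eqref{e:clock} still holds, and there are at most $\exp(CR\log^2d)$ descriptions. For a fixed-temperature scheme we omit this last rounding, so that $\widehat A$ is the clock of a schedule $\temp1_{[0,t]}$.

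Under either hypothesis of the proposition, the description therefore belongs to a deterministic set of size at most $\exp(CN\log^2d)$.

\head{Marked coordinates.}
Fix a member of this set. Then $\widetilde W$ is a Brownian motion independent of $z^{j_1}$, and $\widehat A$ is deterministic. Call coordinate $i$ \textit{marked} if both of the following hold:
\begin{itemize}
\item the pair $(z^{j_1}_i,\widetilde W_i\circ\widehat A)$ lies in the event of Proposition~\ref{t:trap};
\item $\widetilde W_i$ varies by at most $\xi/8$ on every subinterval of $[0,2\tmax T]$ of length $5\tmax h$.
\end{itemize}
The second condition fails with probability at most $e^{-c\log^2d}$. So the coordinates are marked independently, each with probability at least $cd^{-\zeta/2}T^{-1/\kappa}$.

By Chernoff's bound, at least $cd^{\zeta/2}N$ coordinates are marked, except with probability $\exp(-cd^{\zeta/2}N)$. A union bound shows that, with probability tending to one, this holds for all descriptions at once. In particular it holds for the description of $X$.

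On $\Omega_0$, equations \eqref{e:round} and \eqref{e:clock} show that a marked coordinate of $X$ is an approximate solution driven by $\widetilde W_i\circ\widehat A$. Its tolerance is $\gamma+2(\xi/8+1/d)\le\xi$. It therefore exceeds $s$ at time $T+n'$.

Finally, $g(z)\ge cz$ for $z\ge s$. For small $\gamma$, setting such a coordinate to zero lowers $\Gamma$ by at least $g(z)-\gamma z\ge cs/2$. Doing so for each marked coordinate in turn gives $\Gamma(X_{T+n'})-\Gamma^\star\ge cd^{\zeta/2}N\ge N$.
\end{proof}

\subsection{Cycled Langevin--gradient}

Both assumptions are now in force, and $d$ is large.

\head{Choice of parameters.}
Given $\zeta\in(0,1)$, take $\lambda>1$ with $\lambda^9\alpha<\min(1,\alpha+\zeta/2)$. By scaling and monotonicity there is a profile $\theta$ with rational values, supported in some $[0,n]$, such that
\[
a(\theta)\le\lambda\alpha\,b(\theta),\qquad\lambda^4\le b(\theta)\le\lambda^5 .
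\]
Put $r_1=\Delta e^{-\ell}/4$ and fix a rational $u\in(0,r_1^2/16]$. Then choose, in this order:
\begin{itemize}
\item $r$ small enough for Lemma~\ref{t:margin} at every barrier, and for the requirements below;
\item $\xi$ with $(n+2)\xi e^{\ell n}\le r$;
\item $\gamma\le\xi$, small in terms of $r$.
\end{itemize}

\head{Wells.}
Let $\mu(z)$ be the minimum of $g$ whose basin contains $z$, with one exception. A point at distance less than $r$ from a maximum is assigned to the adjacent minimum farther from $0$. For a minimum $p$, let $[0,p]$ be the interval between $0$ and $p$, and let $N_p$ be its closed $r$-neighborhood. For $p\ne0$, let $p^-$ be the next minimum toward $0$.

For small $\gamma$ we have $|g'|\ge2\gamma$ at distance $r$ or more from the critical points. Also $|g'|$ grows linearly, and $\tau/\log d\to\infty$. This gives the following rule.
\begin{quote}
\textbf{(Q)} A quench takes a coordinate $z$ with $|z|\le d^2$ into $N_{\mu(z)}$. If $z$ is at distance at least $r$ from every maximum, it ends within $r$ of $\mu(z)$.
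\end{quote}

For a vector $\mathbf p$ of minima, let $U(\mathbf p)$ be the minimum of $\Gamma$ on the box $\prod_i[p_i-r,p_i+r]$. For small $r$ and $\gamma$, the gradient flow points into each box, and $\nabla^2\Gamma\ge cI$ there. So gradient flow started in the box converges to the value $U(\mathbf p)$ at a dimension-free exponential rate.

\begin{lemma}\label{t:energy}
There are $c_0\in(0,1]$ and $C_0$ such that:

\head{(i)} If $p_i'\in[0,p_i]$ for all $i$, and $\mathbf p,\mathbf p'$ differ in $k$ coordinates, then $c_0k\le U(\mathbf p)-U(\mathbf p')\le C_0k$.

\head{(ii)} $\Gamma(x)\ge U(\mu(x))$ for all $x$, with $\mu$ applied coordinatewise. In particular $\Gamma^\star=U(\mathbf0)$.
\end{lemma}

\begin{proof}
Moving one coordinate from $z$ to $z'$ changes $\Gamma$ by $g(z')-g(z)$, up to an error $\gamma|z-z'|$.

For (i), take the minimizer in either box and translate the $k$ coordinates into the other box. The values of $g$ at its minima decrease strictly toward $0$, and $g$ varies by at most $\ell r^2/2$ within distance $r$ of a minimum.

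For (ii), move each coordinate $z$ with $|z-\mu(z)|>r$ to $\mu(z)$. For such points $g(z)-g(\mu(z))\ge c|z-\mu(z)|$, with $c$ depending on $r$. So each move lowers $\Gamma$.
\end{proof}

\begin{lemma}[Heating]\label{t:heat}
Apply a pulse $\theta'=c'\theta$ followed by a quench, where $b=b(\theta')$ is sufficiently large. Suppose that coordinate $i$ starts in $N_p$. There are events $G_i$ and, for $p\ne0$, $H_i\subset G_i$, determined by $p$ and the noise of that coordinate, with
\[
\Prob(G_i^c)\le\pi_{\rm out}:=Ce^{-b/\lambda^3},\qquad
\Prob(H_i)\ge\pi_{\rm in}:=ce^{-\lambda^4\alpha b}.
\]
The coordinate ends in $N_p$ on $G_i$, and in $N_{p^-}$ on $H_i$.
\end{lemma}

\begin{proof}
Take $p\ge0$; the other case is symmetric. Let $G_i$ be the complement of the event in Lemma~\ref{t:gauss}(ii), with $b_0=b/\lambda^2$.

On $G_i$, the controlled path cannot come within $3r$ of the first maximum to the right of $p$, or of the first maximum to the left of $0$, if these exist. Otherwise Lemma~\ref{t:margin} would give an outward crossing of cost less than $b$, contrary to Assumption~\ref{a:funnel}. The path is also bounded by a constant, since $(\int|v|)^2\le4b\int\theta'\le C$. By \eqref{e:G} and (Q), the coordinate ends in $N_p$.

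If $p>0$, let $s'$ be the maximum between $p^-$ and $p$. Assumption~\ref{a:funnel} gives a control $v$ from $p$ to $s'$ with cost at most $\lambda a(\theta')\le\lambda^2\alpha b$. Let $H_i$ be the intersection of $G_i$ with the event that the noise follows $\lambda\min(v,0)$.

On $H_i$, Lemma~\ref{t:margin} and \eqref{e:G} show that the coordinate is at most $s'-2r$ when the pulse ends. The quench then takes it into $N_{p^-}$. By Lemma~\ref{t:gauss}(i), $\Prob(H_i)\ge ce^{-\lambda^4\alpha b}-\pi_{\rm out}$. The second term is negligible because $\lambda^7\alpha<1$.
\end{proof}

A coordinate left near a maximum would distort the comparison of objective values. The settling phase removes such coordinates.

\begin{lemma}[Settling]\label{t:settle}
Start the settling phase, with parameter $u$, from any point of $\prod_iN_{p_i}$. With probability at least $1-1/d$, its final state has objective value at most $U(\mathbf p)+1/d$.
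\end{lemma}

\begin{proof}
In one unit-time pulse, the noise of a given coordinate exceeds $r_1$ in absolute value with probability at most $2d^{-r_1^2/(4u)}\le2d^{-4}$. So with probability at least $1-2d^{-2}$ this never happens. Each pulse then keeps each coordinate within $\Delta/2$ of its free flow, by \eqref{e:G}. By (Q), coordinate $i$ is in $N_{p_i}$ after every quench. Moreover, once it is within $r$ of a minimum after one quench, it is within $r$ of that minimum after every later quench.

From any starting point, the constant controls $0$ and $4re^\ell$ lead in unit time to endpoints whose distance lies in $[4r,4re^{2\ell}]$. For small $r$, one of these endpoints is at distance at least $2r$ from every maximum. Given the past, the noise follows the corresponding control with probability at least $cd^{-4r^2e^{2\ell}/u}$. This is at least $d^{-\zeta/2}$ for small $r$. When it happens, \eqref{e:G} and (Q) place the coordinate within $r$ of a minimum.

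After $\lceil d^\zeta\rceil$ pulses, except with probability $2d^{-2}+d\exp(-d^{\zeta/2})$, the state is therefore in the box of some $\mathbf p'$ with $p_i'\in[0,p_i]$. The last quench leaves objective value at most $U(\mathbf p')+Cde^{-c\tau}\le U(\mathbf p)+1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cycle}]
Write $V=\Gamma-\Gamma^\star$. By Markov's inequality, the initialization fails with probability at most $(C/d)^L\le e^{-L}$. Otherwise every incumbent $x$ has $V(x)\le Cd^2$. Since $V(x)\ge g(x_i)-\gamma|x_i|$, it also has $|x_i|\le d^2$ for each $i$.

Suppose that $V(x)\ge c_0$. Let $\mathbf p=\mu(x)$, and let $D$ be its number of non-zero coordinates. With probability at least $c$, the cycle uses the pair $(\theta,u)$ fixed above. Its first quench leads into $\prod_iN_{p_i}$. Lemma~\ref{t:heat} then applies with $b=b(\theta)\log d$, so that
\[
\pi_{\rm out}\le Cd^{-\lambda},\qquad \pi_{\rm in}\ge c\pi,\qquad\text{where }\pi:=d^{-\lambda^9\alpha}.
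\]
The event $G=\bigcap_iG_i$ has probability at least $1/2$. Given $G$, the number $Y$ of events $H_i$ that occur is a sum of $D$ independent indicators, each with mean at least $c\pi$.

On $G$, given the pulse, Lemmas~\ref{t:settle} and \ref{t:energy} show that with probability at least $1/2$ the final state $x'$ satisfies
\[
V(x)-V(x')\ge[\Gamma(x)-U(\mathbf p)]+c_0Y-1/d .
\]
The bracket is non-negative. By Lemma~\ref{t:energy}, either it is at least $V(x)/2$, or else $D\ge V(x)/(2C_0)$. In both cases,
\begin{align}
\Ex[V(x)-V(x')]_+&\ge c\pi V(x),\label{e:drift}\\
\Prob\{V(x)-V(x')\ge c_0/4\}&\ge c\min\{1,\pi V(x)\}.\label{e:gain}
\end{align}

Let $V_k$ be the excess cost of the incumbent after $k$ cycles. By \eqref{e:drift}, $\Ex[V_k1\{V_k\ge c_0\}]\le Cd^2(1-c\pi)^k$. Hence $\Prob\{V_k\ge c_0\}\le e^{-L}$ for $k\ge d^{\alpha+\zeta}L$.

If $V_k<c_0$, then Lemma~\ref{t:energy} gives $\mu(x)=\mathbf0$. Gradient flow enters the box of $\mathbf0$ within time $\tau$, and reaches accuracy $\eps$ after a further time $C\log(1/\eps)$. The total failure probability is at most $2e^{-L}\le\delta$.
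\end{proof}

\subsection{Limited rounds}

\begin{proof}[Proof of Proposition~\ref{t:rounds}]
We keep the notation of the last subsection. It suffices to prove the bound with $4\zeta$ in place of $\zeta$.

\head{The first round.}
Given $M\in[1,d]$, define $b$ by
\[
\exp\{-(\lambda^{-3}-\lambda^4\alpha)b\}=Md^{-\lambda}.
\]
Then $b\ge c\log d$, so Lemma~\ref{t:heat} applies. For $\lambda$ close enough to $1$ it gives
\[
\pi_{\rm out}/\pi_{\rm in}\le CMd^{-\lambda},\qquad 1/\pi_{\rm in}\le d^\zeta(d/M)^\kappa .
\]
Make one launch from a fresh draw. Quench, apply this pulse and a quench $\lceil\tau/\pi_{\rm in}\rceil$ times, and then settle. The work is at most $d^{2\zeta}(d/M)^\kappa$.

After $j$ pulses and their quenches, define the level $k_j$ of a coordinate as follows. It is the least number of maxima between $0$ and $p$, over the minima $p$ for which the coordinate lies in $N_p$. By (Q) this is well defined unless some coordinate has exceeded $d^2$ in absolute value, initially or at the end of a pulse. That event has probability $o(1)$, by Markov's inequality and Gaussian tails. We count it as a failure and set all later levels to zero.

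Let $\bar k$ be the number of maxima of $g$. Lemma~\ref{t:heat} gives
\[
\Ex k_{j+1}\le(1-\pi_{\rm in}/\bar k)\,\Ex k_j+\bar k\pi_{\rm out}.
\]
So the number $D$ of coordinates with non-zero final level satisfies $\Ex D\le CMd^{1-\lambda}=o(M)$. By Lemmas~\ref{t:settle} and \ref{t:energy}, with probability $1-o(1)$ the launch ends with
\begin{equation}
V\le C_0D+1/d .
\label{e:first}
\end{equation}
Taking $M=\max(\eps,1)$ proves the proposition when $R=1$, and also when $\eps\ge\min(R,d^\alpha)$.

\head{Further rounds.}
In the remaining case take $M=\min(R,\lfloor d^\alpha\rfloor)\ge2$. Follow the first round by rounds labelled $k=M-2,\dots,1$. In round $k$, run $\lceil\tau/(\pi k)\rceil$ independent cycles from the incumbent, all with the pair $(\theta,u)$. Keep the best of their final states and the incumbent.

We claim that, with probability $1-o(1)$, we have $V<c_0(1+k/4)$ before each round $k$, and $V<c_0$ at the end. Initially this follows from \eqref{e:first}. Suppose that $V\ge c_0(1+(k-1)/4)$ before round $k$. Since $\pi k\le1$, equation \eqref{e:gain} shows that each cycle gains $c_0/4$ with probability at least $c\pi k$. The round therefore fails with probability at most $e^{-c\tau}$, and the claim follows by a union bound.

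One last round of gradient flow, of duration $2\tau$, gives $V\le1/d$. There are $M\le R$ rounds in all. The number of cycles is at most $C\tau\pi^{-1}\log d\le d^{\alpha+\zeta}$. Since $d^\alpha\le(d/M)^\kappa$, the bound follows.
\end{proof}

\section{Conclusions}

For the objectives studied here, the best division between exploration and exploitation is to alternate them. A pulse should be just weak enough that no correct coordinate is lost, and each pulse should be followed by a quench and a comparison. No feedback rule for the temperature, and no rule for selecting among trajectories, improves on the resulting exponent.

The results are asymptotic in $d$ and are stated in continuous time. The lower bound concerns methods that move only by \eqref{e:L}. It does not cover methods that search along coordinates, or that average or recombine states, and these may be faster. Three questions remain open: whether $\alpha=\Eb/(\Eb+\eta)$ for the Rastrigin objective, what the exponent is without Assumption~\ref{a:funnel}, and what replaces it under strong interactions.

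\appendix
\section{The exponent and the Rastrigin objective}

\begin{proof}[Proof of Proposition~\ref{t:alpha}]
(i) Positivity follows from Lemma~\ref{t:cost}(i), and the first upper bound from Lemma~\ref{t:cost}(ii). For the second, take $\theta=t^{-1}1_{[0,t]}$. A control from $0$ to $s$ has $\int|v|\ge s$, so $b(\theta)\ge s^2/4$. A constant control gives $a(\theta)\le(m-s+Ct)^2/4$. Let $t\downarrow0$.

\head{A comparison.}
Suppose that $\psi$ is affine with slope $-\Lambda<0$, and that
\begin{equation}
\psi(m)\le0,\qquad\psi(s)\ge s,\qquad g'(\psi(z))\le-\Lambda g'(z)\ \text{ on }[s,m].
\label{e:conj}
\end{equation}
While a solution of \eqref{e:ODE} passes from $m$ to $s$ within $[s,m]$, we have $\frac d{dt}\psi(y)\le-g'(\psi(y))+\Lambda|v|$. By comparison, the control $\Lambda|v|$ takes $0$ to $s$. Hence $b(\theta)\le\Lambda^2a(\theta)$ for every profile, and $\alpha\ge\Lambda^{-2}$.

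\smallskip
(ii) The map $\psi(z)=(m-z)/c$ satisfies \eqref{e:conj}, so $\alpha\ge c^2$. Integrating the hypothesis gives $\Eb=c^2(\Eb+\eta)$. Now apply (i).

\smallskip
(iii) Here $g$ is even, and $f(z):=g'(z)=2z+20\pi\sin(2\pi z)$ satisfies $f(z+k)=f(z)+2k$ for integers $k$. The numerical values, as in \cite{KM}, are
\[
s\approx0.502546,\qquad m\approx0.994959,\qquad\Eb\approx19.25631,\qquad\eta\approx0.994959 .
\]
With (i), they give $\alpha\le0.9509$ and $\kappa\le19.36$.

\head{The assumptions.}
On $[0,1]$, the function $f$ is negative exactly on $(s,m)$, where it is strictly convex. Its minimum there is about $-61.33$, which is not an even integer. So all critical points are non-degenerate, and Assumption~\ref{a:g} holds.

Write $0=m_0<s_0<m_1<s_1<\cdots$ for the non-negative critical points. The intervals
\[
(s_k-k,\,m_{k+1}-k)=\{z\in[0,1]:f(z)<-2k\}
\]
are nested, and decrease with $k$. In particular $m_k\le k$, $s_k\ge k+s$ and $m_{k+1}\le k+m$.

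Since $f(z+k)\ge f(z)$, comparison shows that under a common control the solution from $m_{k+1}$ is at most $k$ plus the solution from $m$. Hence $I_\theta(m_{k+1},s_k)\le a(\theta)$. Likewise the solution from $m_k$ is at most $k$ plus the solution from $0$, so $I_\theta(m_k,s_k)\ge b(\theta)$.

For $k\ge1$, nesting puts $m_{k+1}-1$ in the basin of $m_k$. Therefore
\[
g(m_k)\le g(m_{k+1}-1)=g(m_{k+1})-2m_{k+1}+1<g(m_{k+1}).
\]
The case $k=0$ is clear. By symmetry, Assumption~\ref{a:funnel} holds.

\head{The lower bound on $\alpha$.}
The maximum of $f$ on $[0,1/2]$ is $F\approx63.3327$, attained at $z_*\approx0.250806$. Put
\[
\Lambda=\frac F{F-2},\qquad\psi(z)=z_*+\Lambda(1-z-z_*).
\]
Then $\psi(m)\approx-0.0030$ and $\psi(s)\approx0.5055$. Using $f(z)=2-f(1-z)$, the last condition in \eqref{e:conj} becomes
\[
F-f(\psi(z))\ge\Lambda\,[F-f(1-z)].
\]
It suffices that $[F-f(x)]/|x-z_*|$ be non-decreasing as $x$ moves away from $z_*$ within $[-0.01,0.51]$. On this interval $f'(x)$ has the sign of $z_*-x$, so the requirement is
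\[
|f'(x)|\,|x-z_*|\ge F-f(x).
\]
On $[0,1/2]$ this follows from concavity. On the two remaining intervals, $|f'(x)|>390$, $|x-z_*|>0.249$ and $F-f(x)<68$. Thus \eqref{e:conj} holds, and $\alpha\ge(1-2/F)^2>0.93783$. This also gives $\kappa>15.08$.
\end{proof}

\end{document}
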